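# A necessary and sufficient condition for the uniform consistency of local Hill estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional tail index of a heavy-tailed response can be estimated by computing Hill's estimator, or a smoothed version of it, in a window around each covariate value. We determine exactly when this is uniformly consistent. The responses are conditionally independent and continuous, with tails uniformly close to a Pareto tail within each window. The windows belong to a Vapnik–Chervonenkis class, the numbers of order statistics are intermediate, and the design is arbitrary. Uniform consistency then holds if and only if an explicit index tends to zero, and if and only if the largest term of the local Hill sum is uniformly negligible. A finite-sample inequality and an almost sure rate are also given. For balls of a common radius, under conditions on the design and on the conditional quantiles weaker than those of Gardes and Stupfler (2014), we find the exact limit of the uniform error when consistency fails.

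**AMS Subject Classifications:** 62G05, 62G20, 62G32, 60F10.

**Keywords:** Conditional tail index, Hill estimator, uniform consistency, Vapnik–Chervonenkis class, Erdős–Rényi law.

## 1 Introduction

A distribution is heavy-tailed with tail index $\gamma>0$ when its survival function is regularly varying with index $-1/\gamma$. This parameter governs extrapolation beyond the range of the data. It is usually estimated by Hill's statistic [15], built on the $k$ largest of $n$ observations. For independent and identically distributed data, Mason [18] showed that this statistic is consistent as soon as $k\to\infty$ and $k/n\to0$.

When a covariate is recorded, the tail index becomes a function $\gamma(x)$. Pointwise results are available for moving windows (Gardes and Girard [8]), nearest neighbours (Gardes and Girard [9]) and kernels (Daouia *et al.* [4]). Gardes and Stupfler [10] proved that a smoothed local Hill estimator, using $k_x$ order statistics in the ball of radius $h$ around $x\in\mathbb R^d$, is uniformly consistent on compact sets. They assume that $k_x/\log n\to\infty$ and $k_x\log(nh^d)/(nh^d)\to0$ uniformly, and that $k_x$ varies by a bounded amount over each ball. They also require a positive Hölder design density and an oscillation condition on the conditional quantiles.

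Goegebeur *et al.* [11] then obtained almost sure uniform consistency, with a rate, for a kernel estimator. For an index varying in time, the local Hill estimator was studied by de Haan and Zhou [14]. Li and Peng [17] recently gave uniform rates and confidence bands for a twice differentiable index under serial dependence. Deviation bounds for generalized Pareto regression trees are in Farkas *et al.* [7]. These works give sufficient conditions for convergence. To our knowledge, no condition has been shown to be both necessary and sufficient for uniform consistency.

This paper provides such a condition, for conditionally independent continuous responses and intermediate numbers of order statistics. Theorem 1 covers any design and any family of windows from a Vapnik–Chervonenkis (VC) class, under a uniform form of regular variation. It shows that uniform consistency can fail in only one way: some window contains a response large enough to move the estimate by itself. Theorem 2 is the finite-sample inequality behind this. In the framework of [10], Theorem 3 contains the consistency theorem of that paper, gives its sharp form and converse, and identifies the limit of the error in the inconsistent regime. Theorem 4 shows that, in this framework, no other scale-invariant function of the same local order statistics is consistent under a weaker condition. Serial dependence of the responses and confidence bands are not addressed.

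Section 2 describes the model and the estimator. The results are in Section 3 and examples in Section 4. Section 5 contains the proofs, those of the lemmas being deferred to the Appendix.

## 2 Estimation of the conditional tail index

For each $n$, let $\mathbb X=(X_1,\dots,X_n)$ be covariates in a measurable space $S$. Their joint distribution is arbitrary, so they may be dependent or nonrandom. We write $\mathbb P_{\mathbb X}$ for probability given $\mathbb X$, and work in the following model.

$(\mathcal M)$ Given $\mathbb X$, the responses $Y_1,\dots,Y_n$ are positive and independent, and $Y_i$ has survival function $\overline F(\cdot|X_i)$. For each $x\in S$, $\overline F(\cdot|x)$ is continuous and regularly varying with index $-1/\gamma(x)<0$.

To each point $x$ of a nonempty set $\Omega\subset S$ we attach a window $W_x\subset S$ and an integer $k_x$. Both may depend on $n$ and $\mathbb X$. Put
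$$I_x=\{i:X_i\in W_x\},\qquad m_x=|I_x|,\qquad \underline k=\min_{x\in\Omega}k_x .$$
Let $Z_1(x)\ge\dots\ge Z_{m_x}(x)$ be the ordered values of $\log Y_i$, $i\in I_x$. Fix $a\in[0,1)$ and write $k_{x,a}=\lfloor(1-a)k_x\rfloor$, which is always assumed to be at least 2. The estimator is
$$\widehat\gamma_a(x)=\frac1{k_x-k_{x,a}+1}\sum_{l=k_{x,a}}^{k_x}H_l(x),\qquad H_l(x)=\frac1{l-1}\sum_{j=1}^{l-1}\big(Z_j(x)-Z_l(x)\big).$$
Its value when $m_x<k_x$ plays no role. When $W_x$ is the ball $B(x,h)$, this is the estimator of [10]. The choice $a=0$ gives the ordinary local Hill estimator.

Given $\mathbb X$, there are finitely many pairs $(I_x,k_x)$. We assume that the suprema over $\Omega$ below are measurable.

## 3 Main results

Let $G_i(z)=\overline F(e^z|X_i)$. The function $\Lambda_x(z)=\sum_{i\in I_x}G_i(z)$ is the expected number of exceedances of $e^z$ in $W_x$. When $m_x>4k_x$, let $z_x$ be the smallest solution of $\Lambda_x(z)=4k_x$. Set $p_i(x)=G_i(z_x)\,\mathbb I\{i\in I_x\}$ and
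$$\Sigma_n(r)=\sum_{i=1}^n\max_{x\in\Omega}\ p_i(x)\,e^{-rk_x},\qquad r\ge0 .$$
This function decreases continuously from $\Sigma_n(0)\ge4\underline k$ to $0$. Our index is the number $r_n>0$ defined by
$$\Sigma_n(r_n)=1 .$$
Since $4\underline ke^{-r\underline k}\le\Sigma_n(r)\le ne^{-r\underline k}$,
$$\frac{\log(4\underline k)}{\underline k}\le r_n\le\frac{\log n}{\underline k}. \tag{1}$$
The distance to a Pareto tail above the level $z_x$ is measured by
$$\eta(x)=\max_{i\in I_x}\ \sup_{t\ge0}\ \frac1{1+t}\left|\,t+\log\frac{G_i(z_x+\gamma(x)t)}{G_i(z_x)}\right|,\qquad \eta_n=\sup_{x\in\Omega}\eta(x).$$
We use the following conditions.

**(A1)** All windows belong to a class of sets of VC dimension at most $V$, where $V\ge1$ is an integer.

**(A2)** $\underline k\to\infty$ in probability and, with probability tending to one, $m_x>4k_x$ for all $x\in\Omega$.

**(A3)** $\eta_n\to0$ in probability.

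Euclidean balls, ellipsoids and rectangles of arbitrary sizes in $\mathbb R^d$ satisfy (A1). Section 4.1 derives (A3) from uniform regular variation and uniform continuity of $\gamma$, with no rate on either. Finally, let
$$D_n=\sup_{x\in\Omega}\frac{Z_1(x)-Z_{k_x}(x)}{\gamma(x)\,k_x},$$
which measures the largest relative contribution of one observation to a local Hill sum.

**Theorem 1.** *Assume $(\mathcal M)$, (A1) with $V$ fixed, (A2) and (A3). For each $a\in[0,1)$, the following are equivalent:*

*(i)* $\ \sup_{x\in\Omega}|\widehat\gamma_a(x)/\gamma(x)-1|\xrightarrow{\mathbb P}0$;

*(ii)* $\ r_n\xrightarrow{\mathbb P}0$;

*(iii)* $\ D_n\xrightarrow{\mathbb P}0$.

*When they hold, the supremum in (i) is $O_{\mathbb P}(\sqrt{r_n}+\eta_n)$, and $D_n/r_n\xrightarrow{\mathbb P}1$.*

The criterion does not depend on $a$, and it requires no regularity of $x\mapsto(W_x,k_x)$. By (1), it is met for every design when $\underline k/\log n\to\infty$. Under (ii), replacing $\gamma$ by $\widehat\gamma_a$ in $D_n$ gives a statistic whose ratio to $r_n$ tends to one in probability.

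Sufficiency follows from a non-asymptotic inequality. Put
$$c_a=\frac{1-a}{380},\qquad C_a=\frac{80}{1-a}.$$
These constants have not been optimised.

**Theorem 2.** *Assume $(\mathcal M)$ and (A1). Let $\mathbb X$ be such that $m_x>4k_x$ for all $x\in\Omega$ and $\eta_n\le1/8$. Then, for all $\varepsilon\in(0,1]$,*
$$\mathbb P_{\mathbb X}\left(\exists x\in\Omega:\ \left|\frac{\widehat\gamma_a(x)}{\gamma(x)}-1\right|>\varepsilon+C_a\eta(x)\right)\le\Sigma_n\!\left(\frac{c_a\varepsilon^2}{V}\right).$$

Here $V$ may grow with $n$. The proofs of Theorems 1 and 2 use $\Omega$ only as a set of labels, so several windows may be attached to the same point. This gives a rate which is uniform in the window and in $k$. We write $\widehat\gamma_a(x,W,k)$ and $\eta(x,W,k)$ to display these two parameters.

**Corollary 1.** *Assume $(\mathcal M)$, and let $\mathcal C$ be a class of VC dimension at most $V$. Almost surely, for all large $n$,*
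$$\left|\frac{\widehat\gamma_a(x,W,k)}{\gamma(x)}-1\right|\le\sqrt{\frac{4V\log n}{c_a\,k}}+C_a\,\eta(x,W,k)$$
*simultaneously for all $x\in S$, $W\in\mathcal C$ and $k\ge4V\log n/c_a$ such that $W$ contains more than $4k$ covariates and $\eta(x,W,k)\le1/8$.*

Within this range, $W$ and $k$ may therefore be selected using the responses.

We now turn to the framework of [10]. The norm on $\mathbb R^d$ is arbitrary, and (A1) is not assumed. Let $q(\alpha|x)=\inf\{y:\overline F(y|x)\le\alpha\}$.

**(B1)** The $X_i$ are independent with a common density on $\mathbb R^d$, which is bounded away from $0$ and $\infty$ on a neighbourhood of the compact set $\Omega$. The windows are $W_x=B(x,h)$, where $h$ is nonrandom, $h\to0$ and $nh^d/\log n\to\infty$. The $k_x$ are nonrandom, $\underline k\to\infty$, and $\overline k:=\sup_{x\in\Omega}k_x=o(nh^d)$.

**(B2)** One has $\inf_\Omega\gamma>0$ and, for $x\in\Omega$,
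$$q(\alpha|x)=c(x)\,\alpha^{-\gamma(x)}\exp\left(\int_1^{1/\alpha}\frac{\Delta(u|x)}u\,du\right),\qquad\lim_{u\to\infty}\ \sup_{x\in\Omega}|\Delta(u|x)|=0,$$
with $c(x)>0$. Moreover, for some $\delta>0$,
$$\omega_n:=\sup_{x\in\Omega}\ \sup_{\|x'-x\|\le h}\ \sup_{n^{-1-\delta}\le\alpha\le1-n^{-1-\delta}}\left|\log\frac{q(\alpha|x')}{q(\alpha|x)}\right|\to0 .$$

Let $\mathcal Q_n$ be the set of cubes $h(j+[0,1)^d)$, $j\in\mathbb Z^d$, which meet $\Omega$, and let $\kappa_Q=\min_{x\in Q\cap\Omega}k_x$. Define $s_n\ge0$ by
$$\sum_{Q\in\mathcal Q_n}e^{-s_n\kappa_Q}=1 .$$
For $u\in[0,1]$, set $w_0(u)=1$, and $w_a(u)=-a^{-1}\log(u\vee(1-a))$ if $a>0$. Then $\int_0^1w_a=1$. Let
$$\Psi_a(\lambda)=-\int_0^1\log(1-\lambda w_a(u))\,du,\qquad\Psi_a^*(t)=\sup_{\lambda<1/w_a(0)}\{\lambda t-\Psi_a(\lambda)\}.$$
The function $w_a$ equals its maximum on $[0,1-a]$, so $\Psi_a'$ increases from $0$ to $\infty$ on $(-\infty,1/w_a(0))$. For $t>0$, the supremum is thus attained at a unique $\lambda_t$, which has the sign of $t-1$. The function $\Psi_a^*$ is continuous and strictly convex on $(0,\infty)$, vanishes at $1$, and tends to infinity at both ends. Let $\tau_a^-(s)\le1\le\tau_a^+(s)$ be the solutions of $\Psi_a^*(\tau)=s$, with $\tau_a^-(\infty)=0$ and $\tau_a^+(\infty)=\infty$.

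**Theorem 3.** *Assume $(\mathcal M)$, (B1) and (B2), and let $a\in[0,1)$. If $s_n\to s\in[0,\infty]$, then*
$$\inf_{x\in\Omega}\frac{\widehat\gamma_a(x)}{\gamma(x)}\xrightarrow{\mathbb P}\tau_a^-(s),\qquad\sup_{x\in\Omega}\frac{\widehat\gamma_a(x)}{\gamma(x)}\xrightarrow{\mathbb P}\tau_a^+(s).$$
*Moreover, $\sup_{x\in\Omega}|\widehat\gamma_a(x)/\gamma(x)-1|\xrightarrow{\mathbb P}0$ if and only if $s_n\to0$.*

The hypotheses of [10, Theorem 1] imply (B1), (B2), boundedness of $\gamma$ on $\Omega$, and $s_n=O(\log n/\underline k)\to0$. That theorem is therefore a special case. The Hölder condition on the density, the regularity of $x\mapsto k_x$, the factor $\log(nh^d)$ and the restriction $a>0$ are all removed. If $k_x=k$ and $\Omega$ has nonempty interior, then $s_n=(d\log(1/h)+O(1))/k$, and the exact condition is
$$k/\log(1/h)\to\infty .$$

For $0<s<\infty$, Theorem 3 is a law of the type found by Erdős and Rényi [6] for moving averages; see Deheuvels and Mason [5] for increments of empirical processes. The function $\Psi_0^*(t)=t-1-\log t$ is the known large deviation rate of a single Hill estimator (Cheng [3]). For $a>0$, Jensen's inequality gives $\Psi_a(\lambda)>\Psi_0(\lambda)$ when $\lambda\ne0$, hence $\Psi_a^*(t)<\Psi_0^*(t)$ when $t\neq1$. For given $k_x$, smoothing thus strictly enlarges the limiting error in this regime.

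The last result shows that the condition $s_n\to0$ is not specific to Hill's statistic.

**Theorem 4.** *Assume (B1), and let*
$$\widetilde\gamma(x)=\varphi_{n,x}\big(Z_1(x)-Z_{k_x}(x),\dots,Z_{k_x-1}(x)-Z_{k_x}(x)\big)$$
*for nonrandom measurable functions $\varphi_{n,x}$. Suppose that, for every constant $\gamma>0$, one has $\sup_{x\in\Omega}|\widetilde\gamma(x)-\gamma|\xrightarrow{\mathbb P}0$ in model $(\mathcal M)$ with $\overline F(y|x)=y^{-1/\gamma}$, $y\ge1$. Then $s_n\to0$.*

A related optimality property among scale-invariant estimators, for a single sample, is due to Gösgens *et al.* [13].

## 4 Examples

### 4.1 Uniform regular variation

Let $S$ be a metric space. Let $\gamma$ be uniformly continuous, bounded away from $0$, and bounded above by $\overline\gamma$. Suppose that $\inf_{x\in S}\overline F(y|x)>0$ for all $y$, and that
$$\psi(z):=\sup_{x\in S}\ \sup_{y\ge e^z}\ \sup_{0\le u\le1}\left|\frac u{\gamma(x)}+\log\frac{\overline F(e^uy|x)}{\overline F(y|x)}\right|\to0\quad\text{as }z\to\infty .$$
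Cutting $[0,\gamma(x)t]$ into at most $1+\overline\gamma t$ intervals of length at most one gives
$$\eta(x)\le(1\vee\overline\gamma)\,\psi(z_x)+\max_{i\in I_x}\left|\frac{\gamma(x)}{\gamma(X_i)}-1\right| .$$
Also $\inf_{x'\in S}\overline F(e^{z_x}|x')\le4k_x/m_x$. Hence (A3) holds as soon as $k_x/m_x$ and $\max_{i\in I_x}\mathrm{dist}(X_i,x)$ tend to zero in probability, uniformly in $x\in\Omega$.

By comparison, already for $q(\alpha|x)=\alpha^{-\gamma(x)}$, the condition $\omega_n\to0$ of [10] requires the oscillation of $\gamma$ over a window to be $o(1/\log n)$. That such a logarithmic factor is not needed to control the population bias was noted in [17, Remark 3.3].

### 4.2 Nearest neighbours

Assume (A1)–(A3) and $k_x=k$. Suppose that every window contains exactly $m$ covariates, as for nearest neighbours. Suppose also that the ratios $p_i(x)/p_j(x)$, for $i,j\in I_x$, are uniformly bounded in probability. If $n'=|\bigcup_xI_x|$, then
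$$r_n=k^{-1}\log(kn'/m)+O_{\mathbb P}(1/k).$$
When the windows cover the sample, uniform consistency is therefore equivalent to $k/\log(n/m)\to\infty$, whatever the design.

### 4.3 Unequal exceedance probabilities

Take $X_i=i/n$, $\overline F(y|x)=y^{-(1+x)}$ for $y\ge1$, $\Omega=[1/4,3/4]$ and $W_x=[x-h,x+h]$. Let $h\to0$ with $h\ge n^{-1/2}$, and $k_x=k\to\infty$ with $k\le n^{1/4}$. Then $z_x$ is of order $\log n$ uniformly, and $\eta_n=O(h)$.

In each window, the $p_i(x)$ form a geometric progression with ratio $e^{-z_x/n}$ and sum $4k$. The largest is at the leftmost point and has order $k(h^{-1}+\log n)/n$. A positive fraction of the design points are leftmost in some window, so
$$r_n=k^{-1}\log\{k(h^{-1}+\log n)\}+O(1/k).$$
Uniform consistency holds if and only if $k/(\log(1/h)+\log\log n)\to\infty$. Counting disjoint windows is thus not enough in general.

### 4.4 The VC condition cannot be dropped

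Suppose that a class shatters arbitrarily large finite sets, and place $X_1,\dots,X_n$ on a shattered set. Let the $Y_i$ be independent standard Pareto variables, and let $k=\lfloor\sqrt n\rfloor$. Use a window for every subset of at least $n/2$ covariates. Then $\eta_n=0$, and $r_n\to0$ by (1).

One of these windows omits exactly the $\lfloor n/4\rfloor$ largest responses. In it, the estimate is at most $Z_1-Z_k$, whose expectation is at most $4k/n$. Uniform consistency fails. So the VC classes are exactly the classes for which (ii) implies (i) for all designs and all families of windows satisfying (A2) and (A3).

## 5 Proofs

Write $k_a=\lfloor(1-a)k\rfloor$. If $k_a\ge2$, then
$$k_a-1\ge(1-a)k/3. \tag{2}$$
We use two classical facts.

* **Sauer's lemma** [20, 21]. A family of VC dimension at most $V$ has at most $(1+|A|)^V$ distinct intersections, or traces, with a finite set $A$.
* **Rényi's representation** [19]. Let $E_i$, $i\in I$, be independent standard exponential variables, ordered as $E_{(1)}(I)\ge E_{(2)}(I)\ge\cdots$. Then, for $1\le l\le|I|$,
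$$T_l(I):=\sum_{i\in I}\big(E_i-E_{(l)}(I)\big)_+=\sum_{j=1}^{l-1}\xi_j, \tag{3}$$
where the $\xi_j=j(E_{(j)}(I)-E_{(j+1)}(I))$ are independent standard exponential variables.

### 5.1 Proof of the deviation inequality

We argue conditionally on $\mathbb X$. The windows are first sorted into a small number of groups, each with a common threshold. We then condition on the set of observations exceeding this threshold, and count traces on that set only.

Conditioning on exceedances is a known device: see Boucheron and Thomas [2] for a single Hill estimator, and Goix *et al.* [12] and Lhaut *et al.* [16] for frequencies of rare events. Counting the traces of local windows is used in sub-Gaussian regression by Bettinger *et al.* [1].

For each value $k$ taken by $k_x$, let
$$\Omega_k=\{x\in\Omega:k_x=k\},\qquad\Pi_k=\sum_{i=1}^n\max_{x\in\Omega_k}p_i(x).$$

**Lemma 1.** *The set $\Omega_k$ can be split into at most $\Pi_k/(2k)$ groups, each having a level $z$ such that $z\ge z_x$ and $2k\le\Lambda_x(z)\le4k$ for every $x$ in the group.*

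**Lemma 2.** *Let $A$ be a random subset of a finite set, with independent inclusion indicators and $\mathbb E|A|\le\Pi$. Let $\mathcal F$ be a family of subsets of VC dimension at most $V$, with $2k\le\mathbb E|A\cap I|\le4k$ for all $I\in\mathcal F$. If $1\le V\le k\le\Pi/4$, then $\mathbb E(1+|A|)^V\le\Pi^{2V}$ and*
$$\mathbb P\big(\exists I\in\mathcal F:\ |A\cap I|\notin[k,5k]\big)\le4\,\Pi^{2V}e^{-k/76}.$$

Theorem 2 follows from the next result by averaging over $l$.

**Proposition 1.** *Under the assumptions of Theorem 2, the following holds with $\mathbb P_{\mathbb X}$-probability at least $1-\Sigma_n(c_a\varepsilon^2/V)$. For all $x\in\Omega$ and $k_{x,a}\le l\le k_x$,*
$$\left|\frac{H_l(x)}{\gamma(x)}-1\right|\le\varepsilon+C_a\eta(x)\qquad\text{and}\qquad0\le\frac{Z_l(x)-z_x}{\gamma(x)}\le C_a. \tag{4}$$

**Proof of Proposition 1** – Let $r=c_a\varepsilon^2/V$. We may assume that $\Sigma_n(r)\le1$. For each $k$ with $\Omega_k\ne\emptyset$,
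$$4k\le\Pi_k\le\Sigma_n(r)\,e^{rk}. \tag{5}$$
In particular $rk\ge1$, so that $k\ge V$.

*Step 1: one group.* Fix a group $\Gamma\subset\Omega_k$ from Lemma 1, with level $z$. Let
$$A=\Big\{i\in\bigcup_{x\in\Gamma}I_x:\ \log Y_i>z\Big\}.$$
Since $z\ge z_x$ on $\Gamma$, the mean of $|A|$ is at most $\Pi_k$. So Lemma 2 applies to $\{I_x:x\in\Gamma\}$. Given $A$, the variables
$$E_i=-\log\frac{G_i(\log Y_i)}{G_i(z)},\qquad i\in A,$$
are independent standard exponential variables, by continuity of $G_i$. They do not depend on $x\in\Gamma$.

Put $t_a=15/(1-a)$. Call a trace $I=A\cap I_x$ *good* if $k\le|I|\le5k$, if $E_{(k_a)}(I)\le t_a$, and if
$$\left|\frac{T_l(I)}{l-1}-1\right|\le\varepsilon\quad\text{for }k_a\le l\le k .$$
Condition on $A$, and consider a trace satisfying the first requirement. By (2), the second fails with probability at most $2^{5k}e^{-k_at_a}\le e^{-k}$. By Chernoff's bound, a mean of $j$ independent standard exponential variables differs from 1 by more than $\varepsilon$ with probability at most $2e^{-j\varepsilon^2/4}$. By (2) and (3), the third requirement therefore fails with probability at most $2ke^{-(1-a)k\varepsilon^2/12}$.

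Note that $(1-a)\varepsilon^2/76=5Vr$. Sauer's lemma and Lemma 2 now show that some trace of the group is not good with probability at most
$$(2k+5)\,\Pi_k^{2V}e^{-5Vrk}.$$

*Step 2: all groups.* Use Lemma 1, the inequality $5V\ge2V+3$, and (5). The probability that some trace in some group is not good is at most
$$\sum_k3\,\Pi_k^{2V+1}e^{-5Vrk}\le\sum_k\frac3{\Pi_k^2}\big(\Pi_ke^{-rk}\big)^{2V+3}\le\Sigma_n(r)\sum_{k\ge2}\frac3{16k^2}\le\Sigma_n(r).$$

*Step 3: back to the responses.* Suppose that all traces are good. Fix $x$ in a group with level $z$. Write $\eta=\eta(x)$, $I=A\cap I_x$ and $t_0=(z-z_x)/\gamma(x)\ge0$. By definition of $\eta$,
$$\frac12\le\frac{\Lambda_x(z)}{\Lambda_x(z_x)}\le e^{\eta-(1-\eta)t_0}.$$
As $\eta\le1/8$, this gives $t_0\le1$.

For $i\in I$, let $R_i=(\log Y_i-z)/\gamma(x)>0$. The definition of $\eta$, used at $t_0$ and at $t_0+R_i$, gives $|R_i-E_i|\le\eta(4+R_i)$. Hence
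$$|R_i-E_i|\le2\eta(4+E_i).$$
Both maps $u\mapsto u\pm2\eta(4+u)$ are increasing. The same inequality therefore holds between the order statistics $R_{(j)}$ and $E_{(j)}(I)$.

Since $|I|\ge k$, the $k$ largest responses of the window have their indices in $I$. For $k_a\le l\le k$, it follows that
$$\left|\frac{H_l(x)}{\gamma(x)}-\frac{T_l(I)}{l-1}\right|\le2\eta\left(8+\frac{T_l(I)}{l-1}+2E_{(l)}(I)\right)\le2\eta(10+2t_a)\le C_a\eta .$$
Finally, $(Z_l(x)-z_x)/\gamma(x)=t_0+R_{(l)}$ lies between $0$ and $2+5t_a/4\le C_a$. This proves (4). ∎

**Proof of Corollary 1** – Fix $k$, and apply Theorem 2 to the set of all admissible pairs $(x,W)$, with $\varepsilon^2=4V\log n/(c_ak)\le1$. The failure probability is at most $ne^{-4\log n}=n^{-3}$. Sum over $k\le n$ and apply the Borel–Cantelli lemma. ∎

### 5.2 Proof of the consistency criterion

The converse rests on the effect of one large response.

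**Proposition 2.** *Assume $(\mathcal M)$, and let $r\in(0,1]$. There are $k_0$ and $\eta_0>0$, depending only on $a$ and $r$, with the following property. If $m_x>4k_x$ for all $x\in\Omega$, $\underline k\ge k_0$, $\eta_n\le\eta_0$ and $r_n\ge r$, then*
$$\mathbb P_{\mathbb X}\left(\sup_{x\in\Omega}\frac{\widehat\gamma_a(x)}{\gamma(x)}>1+\frac r4\ \text{ and }\ D_n>\frac r4\right)\ge\frac3{32}.$$

**Proof of Proposition 2** – Let $a'=(1+a)/2$ and $\eta_0=r/(16C_{a'})\le1/8$. Throughout, $k_0$ is taken large enough in terms of $a$ and $r$.

For each $i\in\bigcup_xI_x$, choose $x_i$ maximising $p_i(x)e^{-rk_x}$, so that $i\in I_{x_i}$. Let
$$B_i=\{\log Y_i>z_{x_i}+\gamma(x_i)\,rk_{x_i}/2\}.$$
These events are independent. The definition of $\eta$ gives
$$p_i(x_i)\,e^{-rk_{x_i}}\le p_i(x_i)\,e^{-1/8-9rk_{x_i}/16}\le\mathbb P_{\mathbb X}(B_i)\le e^{1/8-7rk_{x_i}/16}\le\frac14 .$$
Thus $\sum_i\mathbb P_{\mathbb X}(B_i)\ge\Sigma_n(r)\ge1$. We can therefore select a set $L$ of indices with
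$$\mu:=\sum_{i\in L}\mathbb P_{\mathbb X}(B_i)\in[1/4,1/2].$$

Fix $i\in L$. Write $x=x_i$, $k=k_x$, $\gamma=\gamma(x)$, and drop the argument $x$ from $Z_l$ and $H_l$. Replace $Y_i$ by a conditionally independent copy $Y_i'$, and use primes for the statistics of the modified sample. Let $\mathcal E_i$ be the event on which:

* the inequalities (4) hold for the modified sample, at the single point $x$, with $a'$ in place of $a$ and $\varepsilon=r/16$;
* $\log Y_i'\le z_x+2\gamma$.

By Proposition 1 with $\Omega=\{x\}$ and $V=1$, the first condition fails with probability at most $4ke^{-c_{a'}\varepsilon^2k}\le1/4$. The second fails with probability at most $e^{-13/8}\le1/4$. So $\mathbb P_{\mathbb X}(\mathcal E_i)\ge1/2$. Moreover, $\mathcal E_i$ is independent of $B_i$.

Let $k_a\le l\le k$. Then $l-1\ge k_{a'}\ge2$. Since only one observation was changed, $Z_l\le Z'_{l-1}$. Consequently
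$$(l-1)H_l\ge\sum_{j\in I_x}(\log Y_j-Z'_{l-1})_+=(l-2)H'_{l-1}-(\log Y_i'-Z'_{l-1})_++(\log Y_i-Z'_{l-1})_+ .$$
On $B_i\cap\mathcal E_i$, the right-hand side is at least
$$\gamma\,\{(l-2)(1-r/8)-2+rk/2-C_{a'}\}.$$
By (2), it follows that
$$\frac{H_l}\gamma\ge1+\frac{3r}8-\frac{3+C_{a'}}{l-1}>1+\frac r4 .$$
On the same event,
$$Z_1-Z_k\ge\log Y_i-Z'_{k-1}\ge\gamma(rk/2-C_{a'})>\gamma rk/4 .$$
So the event in the statement contains $\bigcup_{i\in L}(B_i\cap\mathcal E_i)$. By Bonferroni's inequality, its probability is at least
$$\sum_{i\in L}\mathbb P_{\mathbb X}(B_i\cap\mathcal E_i)-\sum_{i<j\text{ in }L}\mathbb P_{\mathbb X}(B_i\cap B_j)\ge\frac\mu2-\frac{\mu^2}2\ge\frac3{32}.\qquad∎$$

**Proof of Theorem 1** – Suppose that (i) or (iii) holds. Integrating Proposition 2 over $\mathbb X$, and using (A2) and (A3), gives $\mathbb P(r_n\ge r)\to0$ for every $r\in(0,1]$. This is (ii).

Now assume (ii). For $r'\ge r$ we have $\Sigma_n(r')\le e^{-(r'-r)\underline k}\,\Sigma_n(r)$. With (1), this gives, for $0<\delta\le1$,
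$$\Sigma_n((1+\delta)r_n)\le(4\underline k)^{-\delta},\qquad\Sigma_n((1-\delta)r_n)\ge(4\underline k)^{\delta}. \tag{6}$$
Apply Proposition 1 with $\varepsilon^2=2Vr_n/c_a$, which is at most 1 with probability tending to one. By (6), the inequalities (4) hold with probability tending to one. This proves (i) and the rate.

It remains to prove that $D_n/r_n\to1$, which implies (iii). Let
$$D_n^0=\sup_{x\in\Omega}\frac{Z_1(x)-z_x}{\gamma(x)k_x}.$$
By (4) and (1), with probability tending to one,
$$|D_n-D_n^0|\le C_a/\underline k\le C_ar_n/\log(4\underline k).$$
For $u>0$, the event $\{D_n^0>u\}$ is the union over $i$ of the conditionally independent events
$$\Big\{\log Y_i>\inf_{x:\,i\in I_x}\big(z_x+\gamma(x)k_xu\big)\Big\}.$$
The sum of their conditional probabilities lies between $e^{-\eta_n}\Sigma_n((1+\eta_n)u)$ and $e^{\eta_n}\Sigma_n((1-\eta_n)u)$. Fix $\delta\in(0,1)$. By (6), this sum tends in probability to $0$ for $u=(1+\delta)r_n$, and to $\infty$ for $u=(1-\delta)r_n$. Hence $D_n^0/r_n\to1$ in probability. ∎

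### 5.3 Proof of the exact limits and of the lower bound

We now assume (B1) and set $E_i=-\log\overline F(Y_i|X_i)$. These are independent standard exponential variables, independent of $\mathbb X$. With $T_l$ as in (3), define
$$M_k^{j}(I)=\frac1{k-k_a+1}\sum_{l=k_a}^k\frac{T_{l+j}(I)}{l-1},\qquad M(x)=M_{k_x}^0(I_x).$$
By (3), the law of $M_k^j(I)$ is the same for all fixed sets $I$ for which it is defined. We write $M_k^j$ for a variable with this law.

Let $\theta\in(0,1/2]$. In each set $Q\cap\Omega$, choose a $\theta h$-net with at most $N_\theta$ points, where $N_\theta$ does not depend on $n$ or $Q$. For a net point $y$, put
$$I_y^\pm=\{i:\|X_i-y\|\le(1\pm\theta)h\}.$$
If $\|x-y\|\le\theta h$, then $I_y^-\subset I_x\subset I_y^+$.

Three lemmas are needed. The second assertion of the first one adapts [10, Lemma 5].

**Lemma 3.** *There is a constant $K$ such that, for each fixed $\theta\in(0,1/2]$, with probability tending to one, all net points satisfy*
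$$|I_y^-|\ge2\overline k\qquad\text{and}\qquad|I_y^+\setminus I_y^-|\le K\theta\,|I_y^+| .$$
*If (B2) also holds, then*
$$\sup_{x\in\Omega}\frac{|\widehat\gamma_a(x)/\gamma(x)-M(x)|}{1+M(x)}\xrightarrow{\mathbb P}0 .$$

**Lemma 4.** *Let $I^-\subset I^+$ be fixed sets with $|I^-|\ge2k$ and $|I^+\setminus I^-|\le\pi|I^+|$. Let $v$ be an integer with $1\le v<k_a$. With probability at least $1-4^k\pi^v$, every $I$ with $I^-\subset I\subset I^+$ satisfies*
$$M_k^{-v}(I^-)\le M_k^0(I)\le M_k^{v}(I^+).$$

**Lemma 5.** *Let $t>0$, $t\ne1$.*

*(a) If $\beta<\Psi_a^*(t)$, there is $\sigma\in(0,(1-a)/2)$ such that, for large $k$ and $v=\lceil\sigma k\rceil$, one has $\mathbb P(M_k^v\ge t)\le e^{-\beta k}$ if $t>1$, and $\mathbb P(M_k^{-v}\le t)\le e^{-\beta k}$ if $t<1$.*

*(b) If $\beta>\Psi_a^*(t)$, then for large $k$ both $\mathbb P(M_k^0>t)$ and $\mathbb P(M_k^0<t)$ are at least $e^{-\beta k}$.*

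**Proof of Theorem 3** – By Lemma 3, it is enough to find the limits of $\sup_\Omega M$ and $\inf_\Omega M$. Since $\underline k\to\infty$, the definition of $s_n$ gives
$$\sum_{Q\in\mathcal Q_n}e^{-\beta\kappa_Q}\to\begin{cases}0&\text{if }\beta>s,\\ \infty&\text{if }\beta<s.\end{cases} \tag{7}$$

*Outer bounds.* Let $s<\infty$ and $t>\tau_a^+(s)$, and choose $\beta$ with $s<\beta<\Psi_a^*(t)$. Take $\sigma$ from Lemma 5(a), and then $\theta$ so small that $4(K\theta)^\sigma\le e^{-\beta}$. Condition on a design satisfying the first assertion of Lemma 3. Apply Lemmas 4 and 5(a) to every cube $Q$, every net point of $Q\cap\Omega$, and every $k\in[\kappa_Q,\overline k]$. This gives
$$\mathbb P\Big(\sup_\Omega M\ge t\Big)\le o(1)+2N_\theta\sum_{Q}\sum_{k\ge\kappa_Q}e^{-\beta k}=o(1)+\frac{2N_\theta}{1-e^{-\beta}}\sum_Qe^{-\beta\kappa_Q},$$
which tends to zero by (7). The other halves of Lemmas 4 and 5(a) give, in the same way, $\mathbb P(\inf_\Omega M\le t)\to0$ for $0<t<\tau_a^-(s)$. This settles the case $s=0$.

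*Inner bounds.* Choose $x_Q\in Q\cap\Omega$ with $k_{x_Q}=\kappa_Q$. Colour the cubes according to their index $j\in\mathbb Z^d$ modulo a large fixed integer. This uses a fixed number $\chi$ of colours, and the balls $B(x_Q,h)$ of any one colour are disjoint. Given a design as above, the variables $M(x_Q)$ of one colour are thus independent, each distributed as $M^0_{\kappa_Q}$.

Let $s>0$ and $1<t<\tau_a^+(s)$, and choose $\beta$ with $\Psi_a^*(t)<\beta<s$. Some colour carries at least a fraction $1/\chi$ of the sum in (7). By Lemma 5(b),
$$\mathbb P\Big(\sup_\Omega M\le t\Big)\le o(1)+\exp\Big(-\frac1\chi\sum_Qe^{-\beta\kappa_Q}\Big)\to0 .$$
Likewise $\mathbb P(\inf_\Omega M\ge t)\to0$ for $\tau_a^-(s)<t<1$. Both limits are established.

The argument applies along any subsequence. If $s_n\not\to0$, some subsequence has a limit $s\in(0,\infty]$. Since $\tau_a^+(s)>1$, uniform consistency then fails. ∎

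**Proof of Theorem 4** – Keep the points $x_Q$ and the colouring above, and fix $\delta>0$. By Lemma 3, with probability tending to one, $m_x\ge k_x$ for all $x\in\Omega$. Given such a design, the argument of $\varphi_{n,x_Q}$ is distributed as an ordered sample of $\kappa_Q-1$ independent exponential variables with mean $\gamma$. Let $\pi_Q(\gamma)$ be the probability, under this law, that $\varphi_{n,x_Q}>1+\delta/2$.

Consistency at $\gamma=1+\delta$ gives $\min_Q\pi_Q(1+\delta)\ge1/2$ for large $n$. The Kullback–Leibler divergence of the law for $\gamma=1+\delta$ from the law for $\gamma=1$ is
$$(\kappa_Q-1)\big(\delta-\log(1+\delta)\big)\le\kappa_Q\delta^2/2 .$$
By the data processing inequality, it is at least $\pi_Q(1+\delta)\log(1/\pi_Q(1))-\log2$. Hence $\pi_Q(1)\ge e^{-\delta^2\kappa_Q}/4$. For $\gamma=1$, independence within a colour then yields
$$\mathbb P\Big(\sup_\Omega\widetilde\gamma\le1+\frac\delta2\Big)\le o(1)+\exp\Big(-\frac1{4\chi}\sum_Qe^{-\delta^2\kappa_Q}\Big).$$
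The left-hand side tends to one, so the sum tends to zero. Thus $s_n<\delta^2$ for large $n$, and $\delta$ is arbitrary. ∎

## Appendix

**Proof of Lemma 1** – For $x\in\Omega_k$, the set $J_x=\{z:2k\le\Lambda_x(z)\le4k\}$ is a compact interval with left endpoint $z_x$. There are finitely many such intervals. Apply the classical greedy procedure for piercing intervals: select an interval with the smallest right endpoint, take this endpoint as a level, group all the remaining $x$ whose interval contains it, and repeat with the rest.

The selected intervals $J_{x_1},\dots,J_{x_N}$ are pairwise disjoint. By continuity, $\sum_{i\in I_x}\mathbb P_{\mathbb X}(\log Y_i\in J_x)=4k-2k$. Therefore
$$2kN=\sum_{i=1}^n\mathbb P_{\mathbb X}\Big(\log Y_i\in\bigcup_{j:\,i\in I_{x_j}}J_{x_j}\Big)\le\sum_{i=1}^n\max_jp_i(x_j)\le\Pi_k.\qquad∎$$

**Proof of Lemma 2** – Let $N$ be a sum of independent Bernoulli variables, with mean at most $\mu$. For nondecreasing $g\ge0$, conditioning on each summand gives $\mathbb E[Ng(N)]\le\mu\,\mathbb Eg(N+1)$. For integers $j,p\ge1$, it follows that
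$$\mathbb E(j+N)^p\le(j+\mu)\,\mathbb E(j+1+N)^{p-1}.$$
By induction, $\mathbb E(1+N)^V\le(\mu+V)^V$. If $A'$ is an independent copy of $A$, we obtain
$$\mathbb E(1+|A\cup A'|)^V\le(2\Pi+V)^V\le\Pi^{2V}. \tag{8}$$
This contains the first assertion.

The second is trivial for $k<32$. For $k\ge32$, we use the symmetrisation argument of [21]. Put $N_I=|A\cap I|$ and $N_I'=|A'\cap I|$. By Chebyshev's inequality, for each $I$, the event $|N_I'-\mathbb EN_I|\le k/2$ has probability at least $1/2$.

Suppose that this event occurs and that $N_I\notin[k,5k]$. Then $d_I:=|N_I-N_I'|>k/2$, and $N_I+N_I'\le9k+d_I<19d_I$. Choosing $I$ as a function of $A$, we get
$$\mathbb P\big(\exists I:N_I\notin[k,5k]\big)\le2\,\mathbb P\big(\exists I:\ d_I^2>k(N_I+N_I')/38\big).$$
Condition on $A\cup A'$ and $A\cap A'$. Then $N_I+N_I'$ is fixed, and $N_I-N_I'$ is a sum of at most $N_I+N_I'$ independent random signs. Both depend on $I$ only through its trace on $A\cup A'$. For each trace, Hoeffding's inequality bounds the conditional probability by $2e^{-k/76}$. Sauer's lemma and (8) complete the proof. ∎

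**Proof of Lemma 3** – There are $O(h^{-d})=O(n)$ net points. For large $n$, the binomial variable $|I_y^-|$ has mean at least $K_1nh^d$, and $|I_y^+\setminus I_y^-|$ has mean at most $K_2\theta nh^d$. Here $K_1,K_2>0$ do not depend on $\theta$ or $y$. Since $nh^d/\log n\to\infty$, Chernoff's bound shows that, with probability tending to one,
$$|I_y^-|\ge K_1nh^d/2\qquad\text{and}\qquad|I_y^+\setminus I_y^-|\le2K_2\theta nh^d$$
for all net points. As $\overline k=o(nh^d)$, the first assertion holds with $K=4K_2/K_1$.

For fixed $t>0$, the same argument shows that, with probability tending to one, every $I_y^-$ contains at least $K_1e^{-t}nh^d/2\ge\overline k$ indices with $E_i>t$. Hence
$$e_n:=\inf_{x\in\Omega}E_{(k_x)}(I_x)\xrightarrow{\mathbb P}\infty .$$

Now assume (B2), and let $g_x(t)=\log q(e^{-t}|x)$. Almost surely, $\log Y_i=g_{X_i}(E_i)$. With probability at least $1-2n^{-\delta}$, all the $e^{-E_i}$ lie in $[n^{-1-\delta},1-n^{-1-\delta}]$. On this event, $|\log Y_i-g_x(E_i)|\le\omega_n$ for all $x\in\Omega$ and $i\in I_x$. Since $g_x$ is nondecreasing,
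$$|Z_j(x)-g_x(E_{(j)}(I_x))|\le\omega_n .$$
Put $\Delta_n=\sup_{x\in\Omega}\sup_{u\ge\exp(e_n)}|\Delta(u|x)|$, which tends to zero in probability. For $t\ge t'\ge e_n$, (B2) gives
$$|g_x(t)-g_x(t')-\gamma(x)(t-t')|\le\Delta_n(t-t').$$
Therefore $|\widehat\gamma_a(x)-\gamma(x)M(x)|\le2\omega_n+\Delta_nM(x)$ for all $x\in\Omega$. It remains to divide by $\gamma(x)\ge\inf_\Omega\gamma>0$. ∎

**Proof of Lemma 4** – The ranking of the $E_i$, $i\in I^+$, is a uniform random permutation. The probability that at least $v$ of the $k+v$ largest have their index outside $I^-$ is therefore at most $\binom{k+v}v\pi^v\le4^k\pi^v$.

Outside this event, $E_{(l)}(I^-)\ge E_{(l+v)}(I^+)$ for $1\le l\le k$. For $I^-\subset I\subset I^+$ and $k_a\le l\le k$, we deduce that
$$E_{(l+v)}(I^+)\le E_{(l)}(I^-)\le E_{(l)}(I)\le E_{(l)}(I^+)\le E_{(l-v)}(I^-).$$
The sum $\sum_{i\in I}(E_i-u)_+$ is nondecreasing in $I$ and nonincreasing in $u$. Hence $T_{l-v}(I^-)\le T_l(I)\le T_{l+v}(I^+)$. Divide by $l-1$ and average over $l$. ∎

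**Proof of Lemma 5** – By (3),
$$M_k^0=\frac1k\sum_{j=1}^{k-1}w_{k,j}\,\xi_j,\qquad w_{k,j}=\frac k{k-k_a+1}\sum_{l=k_a\vee(j+1)}^k\frac1{l-1}.$$
Comparing the sum with an integral when $a>0$, and directly when $a=0$, we find that $\max_j|w_{k,j}-w_a(j/k)|\to0$. For $\lambda<1/w_a(0)$, it follows that
$$\frac1k\log\mathbb E\,e^{\lambda kM_k^0}=-\frac1k\sum_{j=1}^{k-1}\log(1-\lambda w_{k,j})\to\Psi_a(\lambda). \tag{9}$$

(a) Let $v=\lceil\sigma k\rceil$, which is less than $k_a$ for large $k$. Let $U_v$ be an independent sum of $v$ independent standard exponential variables. Separating the first $v$ terms in (3) gives
$$M_k^v\overset d=M_k^0+\frac{w_{k,1}}kU_v,\qquad M_k^0\overset d=M_k^{-v}+\frac{w_{k,1}}kU_v .$$
By (9),
$$\frac1k\log\mathbb E\,e^{\lambda kM_k^{\pm v}}\to\Psi_a(\lambda)\mp\sigma\log(1-\lambda w_a(0)).$$
Take $\lambda=\lambda_t$, and $\sigma$ so small that $\sigma|\log(1-\lambda_tw_a(0))|<\Psi_a^*(t)-\beta$. Markov's inequality gives the result.

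(b) By continuity, choose $t'>t$ with $\Psi_a^*(t')<\beta$, and let $\lambda=\lambda_{t'}$. Choose $\delta\in(0,t'-t)$ with $\Psi_a^*(t')+|\lambda|\delta<\beta$. Let $\widetilde{\mathbb P}$ have density proportional to $e^{\lambda kM_k^0}$.

Under $\widetilde{\mathbb P}$, the $\xi_j$ are independent exponential variables with means $(1-\lambda w_{k,j})^{-1}$. So $M_k^0$ has mean tending to $\Psi_a'(\lambda)=t'$ and variance $O(1/k)$, and $\widetilde{\mathbb P}(|M_k^0-t'|<\delta)\to1$. By (9), for large $k$,
$$\mathbb P(M_k^0>t)\ge e^{-k(\lambda t'+|\lambda|\delta)}\ \mathbb E\,e^{\lambda kM_k^0}\ \widetilde{\mathbb P}(|M_k^0-t'|<\delta)\ge e^{-\beta k}.$$
The bound for $\mathbb P(M_k^0<t)$ is obtained in the same way, with $0<t'<t$. ∎
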